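# A sharp tempering threshold for the truncated graphical horseshoe under Gaussian scale mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Raising the Gaussian likelihood to a power $\alpha$ has been proposed as a way to protect the graphical horseshoe against heavy-tailed data. We determine which powers work when the data are Gaussian scale mixtures, the precision matrix is sparse and well conditioned, $p>n$, $\log p=n^{o(1)}$, and the global scale has its half-Cauchy prior. Let $\kappa$ be the kurtosis, normalized to equal one for Gaussian data. Suppose that more than four moments exist and that the prior is truncated in operator norm and in maximal row sum. Then the posterior attains the Gaussian rate for every $\alpha<1/\kappa$. Under a tighter truncation it does so at $\alpha=1/\kappa$, up to one logarithm. For $\alpha>1/\kappa$ and at most $p/4$ edges, its squared Frobenius error is at least $p/\sqrt n$ up to logarithms, with or without truncation. For Student data with $\nu>4$ degrees of freedom the threshold is $(\nu-4)/(\nu-2)$. For $2<\nu\le4$, every fixed power fails.

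## 1 Introduction

The zeros of a Gaussian precision matrix describe conditional independence, and sparse estimates of this matrix are routinely used to infer networks. The graphical lasso [10] and CLIME [7] are standard frequentist tools. Among Bayesian methods, the graphical horseshoe of Li, Craig and Bhadra [13] is attractive because it learns the amount of shrinkage from the data.

The contraction theory that we know of assumes Gaussian observations. Banerjee and Ghosal [4] and Sagar et al. [18] treat $p<n$, the latter with a fixed global scale and a prior truncated to bounded eigenvalues. Atchadé [3] and Zhang, Yao and Ghosh [21] use a pseudo-likelihood. Mai [15] considers $p>n$, a known diagonal and the half-Cauchy global scale, and applies the theory of tempered posteriors [2, 5].

Mai also reports simulations in which tempering helps under Student data with three degrees of freedom. The oracle inequality of [15] does not cover this case, since it concerns Gaussian data with a non-sparse precision matrix. General results on learning rates [11, 12] do not apply directly either. They rest on an exponential moment of the log-likelihood ratio. Under Student data that moment is infinite, for every $\alpha>0$, as soon as $\Omega-\Omega_0$ has a negative eigenvalue. One can change the likelihood instead [9], but this leaves open what tempering itself achieves.

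We answer this question for Gaussian scale mixtures, under the assumptions of Section 3.1.

- Below the inverse kurtosis, a truncated posterior attains the Gaussian rate (Theorem 1). The truncation can admit every well-conditioned graph of degree at most $n^{1-c}$, for any fixed $c>0$.
- At the inverse kurtosis, and under a tighter truncation, the rate holds up to one logarithm. This power has a closed-form estimate (Theorem 2).
- Above the inverse kurtosis, the error diverges for every truth with at most $p/4$ edges, even for the untruncated prior (Theorem 3). Thus any fixed excess kurtosis breaks the ordinary posterior.
- With a known diagonal and truncated eigenvalues, we find the best rate over all powers, up to logarithms, even when the kurtosis is infinite (Theorem 4). For three degrees of freedom and $s$ edges it is $sn^{-2/3}$.

The number $1/\kappa$ is classical. In fixed dimension it corrects Gaussian likelihood ratio tests for elliptical data [16, 20], and the same matching of score variance to curvature is used to calibrate generalized posteriors [14]. There, a wrong power changes only the posterior spread. Here it decides whether the posterior concentrates at all.

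Section 2 sets up the problem, Section 3 states the results, Section 4 gives examples and Section 5 concludes. Proofs are in Appendix A.

## 2 Problem and method

**Notations.** For symmetric matrices, $\langle A,B\rangle=\operatorname{tr}(AB)$, and $\|A\|_F$ and $\|A\|_{op}$ are the Frobenius and operator norms. We also write
$$\|A\|_1=\sum_{i,j}|a_{ij}|,\qquad \|A\|_\infty=\max_{i,j}|a_{ij}|,\qquad \|A\|_{row}=\max_i\sum_j|a_{ij}|.$$
$\mathcal K(\Omega_0,\Omega)$ is the Kullback–Leibler divergence $\mathrm{KL}(\mathcal N(0,\Omega_0^{-1})\,\|\,\mathcal N(0,\Omega^{-1}))$. Limits are taken as $n\to\infty$, with $p>n$ and $\log p=n^{o(1)}$.

### 2.1 Model

We observe
$$Y_k=\sqrt{r_k}\,\Sigma_0^{1/2}z_k,\qquad k=1,\dots,n,$$
where $\Sigma_0=\Omega_0^{-1}$, the $z_k$ are independent $\mathcal N(0,I_p)$, and the scales $r_k\ge0$ are unobserved. We treat the scales as deterministic. Random scales independent of the $z_k$ are handled by conditioning. Put
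$$\bar r=\frac1n\sum_kr_k,\qquad \kappa_n=\frac1n\sum_kr_k^2 .$$
For i.i.d. scales with mean one, $\kappa_n$ tends to $\kappa=\mathbb EY_{1j}^4/\{3(\mathbb EY_{1j}^2)^2\}$.

### 2.2 Method

The prior $\Pi$ is the horseshoe hierarchy [8]:
$$\omega_{ij}\mid\lambda_{ij},\tau\sim\mathcal N(0,\lambda_{ij}^2\tau^2),\qquad\lambda_{ij}\sim\mathrm{Ca}_+(0,1),\qquad\tau\sim\mathrm{Ca}_+(0,1),\qquad i<j.$$
The diagonal is either *known* and equal to one, as in [15], or *unknown* with independent uniform priors on $(0,L)$. In the second case we take $L\le p$. Let
$$\Theta=\{\Omega\succ0:\ \|\Omega\|_{op}\le L,\ \|\Omega\|_{row}\le M\}.$$
For $\alpha\in(0,1]$ the tempered posterior is
$$\Pi_{n,\alpha}(d\Omega)\propto\Big\{\det(\Omega)^{n/2}\exp\Big(-\frac12\sum_kY_k^\top\Omega Y_k\Big)\Big\}^{\alpha}\mathbf 1_\Theta(\Omega)\,\Pi(d\Omega),$$
and $\hat\Omega_\alpha$ is its mean. A known diagonal with $L=M=\infty$ gives the posterior of [15].

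## 3 Results

### 3.1 Concentration up to the inverse kurtosis

Fix $\varepsilon_0\ge1$, $K\ge1$, $q>2$ and $\delta\in(0,1/4)$.

**Assumption 1 (Truth).** The eigenvalues of $\Omega_0$ lie in $[\varepsilon_0^{-1},\varepsilon_0]$, and at most $s\ge1$ entries above its diagonal are nonzero.

**Assumption 2 (Truncation).** $L\ge\varepsilon_0+1$ and $M\ge\|\Omega_0\|_{row}+1$.

**Assumption 3 (Scales).** $n(\bar r-1)^2\le K\kappa_n$ and $\kappa_n\le n^{1-\delta}$.

**Assumption 4 (Moments).** $n^{-1}\sum_kr_k^q\le K$.

Put $s_*=s$ if the diagonal is known and $s_*=s+p$ otherwise. Positive constants $c,C$ depend only on quantities declared fixed.

**Theorem 1.** *Let Assumptions 1–4 hold, with $L=n^{o(1)}$ and $M\le n^{1/2-\delta}$. Fix $\gamma\in(0,1)$. With probability tending to one, simultaneously for all $\alpha\le\gamma/\kappa_n$,*
$$\int\mathcal K(\Omega_0,\Omega)\,\Pi_{n,\alpha}(d\Omega)\le C\,\frac{s_*\log p}{\alpha n},\qquad\int\|\Omega-\Omega_0\|_F^2\,\Pi_{n,\alpha}(d\Omega)\le CL\,\frac{s_*\log p}{\alpha n}.$$

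By convexity the same bounds hold for $\hat\Omega_\alpha$. The number of edges may exceed $n$. If the graph has maximal degree $d$, then $\|\Omega_0\|_{row}\le\varepsilon_0\sqrt{d+1}$. Hence the choice $L=\log n$, $M=n^{1/2-\delta}$ requires no knowledge of $\varepsilon_0$ or $s$ and covers all $d\le n^{1-3\delta}$.

The next result treats the boundary. Define
$$\hat\alpha=\frac{\big(\sum_k\|Y_k\|^2\big)^2}{n\sum_k\|Y_k\|^4}\in(0,1].$$

**Theorem 2.** *Let Assumptions 1–4 hold, with $L$ fixed and $M\le n^{1/4-\delta}$. With probability tending to one, simultaneously for all $\alpha\le(1+n^{-\delta})/\kappa_n$,*
$$\int\|\Omega-\Omega_0\|_F^2\,\Pi_{n,\alpha}(d\Omega)\le C\,\frac{s_*\log^2p}{\alpha n}.$$
*Moreover, $|\hat\alpha\kappa_n-1|\le n^{-\delta}$ with probability tending to one, so the bound applies to $\alpha=\hat\alpha$.*

### 3.2 Failure above the inverse kurtosis

The converse needs neither Assumption 4 nor upper bounds on $L$ and $M$ beyond those of Section 2.2.

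**Theorem 3.** *Let Assumptions 1–3 hold, with $s\le p/4$. Fix $\gamma>1$. With probability tending to one, simultaneously for all $\alpha\in[\gamma/\kappa_n,1]$,*
$$\Pi_{n,\alpha}\Big(\|\Omega-\Omega_0\|_F^2\le\frac{c\,p}{\sqrt{n\kappa_n}\,\log^6p}\Big)\le e^{-p},\qquad\|\hat\Omega_\alpha-\Omega_0\|_1\ge\frac{c\,p}{\log^3p}.$$

The squared radius tends to infinity, because $p>n$ and $\kappa_n\le n^{1-\delta}$. The second bound gives $\|\hat\Omega_\alpha-\Omega_0\|_F\ge c/\log^3p$. So the posterior mean has no polynomial rate either, even for the empty graph.

**Remark.** The threshold can be seen in a single null entry. On the scale $\theta=\sqrt{\alpha n}\,\omega_{ij}$, its tempered likelihood ratio is approximately $\exp(\sqrt{\alpha\kappa_n}\,g\theta-\theta^2/2)$ with $g$ standard normal. This has mean $\exp\{(\alpha\kappa_n-1)\theta^2/2\}$. When $\alpha\kappa_n>1$, false edges are rewarded on average, and the hierarchy can admit many of them by increasing $\tau$. The role of the marginal likelihood of $\tau$ is familiar from the normal means model [17].

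### 3.3 Result in the case of infinite kurtosis

**Theorem 4.** *Let Assumptions 1–3 hold, with a known diagonal, $L$ fixed and $M=\infty$. The following hold with probability tending to one.*

*(a) For $\alpha=c/(\kappa_n\log^4p)$,*
$$\int\|\Omega-\Omega_0\|_F^2\,\Pi_{n,\alpha}(d\Omega)\le C\,\frac{s\kappa_n}n\log^5p .$$

*(b) Suppose that $s\kappa_n/n\to0$ and that $\Omega_0$ has exactly $s$ edges, whose entries are bounded away from zero. Then*
$$\sup_{0<\alpha\le1}\Pi_{n,\alpha}\Big(\|\Omega-\Omega_0\|_F^2\le\frac{s\kappa_n}{n\log^4p}\Big)\le\frac C{\log p}.$$

Part (b) is uniform in $\alpha$, so it covers every data-driven choice of the power.

## 4 Examples

**Student data.** Let $\nu>2$ and let $r_k=(\nu-2)/\chi^2_\nu$ be independent, so that $Y_k$ is multivariate Student with covariance $\Sigma_0$. The scales have tail index $\nu/2$, and the standard limit theorems give
$$\kappa_n=\frac{\nu-2}{\nu-4}+O_P(n^{-c})\ \ (\nu>4),\qquad\kappa_n\asymp_P\log n\ \ (\nu=4),\qquad\kappa_n\asymp_Pn^{4/\nu-1}\ \ (\nu<4).$$
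In each case $n(\bar r-1)^2=O_P(\kappa_n)$. For $K$ large and $\delta$ small, Assumption 3 therefore holds with probability arbitrarily close to one. So does Assumption 4 when $2<q<\nu/2$. Theorems 1–3 give a complete dichotomy.

**Corollary 4.1.** *Let Assumptions 1 and 2 hold with $s\le p/4$, $L$ fixed and $M\le n^{1/4-\delta}$. Fix $\nu>2$ and $\alpha\in(0,1]$.*

*(a) If $\alpha\le(\nu-4)/(\nu-2)$, the posterior expectation of $\|\Omega-\Omega_0\|_F^2$ is $O_P(s_*\log^2p/n)$. If the inequality is strict, it is $O_P(s_*\log p/n)$.*

*(b) Otherwise, the posterior probability that $\|\Omega-\Omega_0\|_F^2\le p\,n^{-\max(1/2,\,2/\nu)}/\log^7p$ tends to zero in probability.*

For $\nu=3$, the case simulated in [15], every fixed power falls under (b). In the setting of Theorem 4, a power of order $n^{-1/3}$ gives the rate $sn^{-2/3}$, and no power does better, all up to logarithms.

**Serially correlated data.** Let the data matrix be $Y=\Psi^{1/2}Z\Sigma_0^{1/2}$, where $Z$ has independent standard normal entries. The posterior depends only on $Y^\top Y$. Its law is that of our model with the eigenvalues of $\Psi$ as scales. For a Gaussian AR(1) series, $\Psi_{kl}=\varphi^{|k-l|}$, the eigenvalues are bounded, $\bar r=1$ and $\kappa_n=(1+\varphi^2)/(1-\varphi^2)+O(1/n)$. Under the conditions of Corollary 4.1, the threshold is therefore $(1-\varphi^2)/(1+\varphi^2)$. The estimator $\hat\alpha$ does not apply to this example.

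## 5 Conclusion

For Gaussian scale mixtures with more than four moments, and under the stated truncation, the tempered graphical horseshoe keeps its Gaussian rate up to a logarithm exactly when $\alpha\kappa\le1$. The largest such power can be estimated from the norms of the observations.

For the untruncated prior we have proved only that $\alpha\kappa\le1$ is necessary. Sufficiency remains open, and the row-sum bound is the main obstacle. We also do not know whether the extra logarithm in Theorem 2 is needed. The results are asymptotic, and we report no simulations.

## Appendix A Proofs

Throughout, $n$ is large. Put $\Delta=\Omega-\Omega_0$, $X=\Sigma_0^{1/2}\Delta\Sigma_0^{1/2}$, $v=\sqrt{n\kappa_n}$ and $\phi(x)=x-\log(1+x)$. Let
$$D=\operatorname{tr}\phi(X)=2\mathcal K(\Omega_0,\Omega),\qquad W=\sum_kr_k(z_kz_k^\top-I),\qquad V=\sum_kY_kY_k^\top-n\Sigma_0 .$$
The Gaussian log-likelihood ratio $\ell$ of $\Omega$ against $\Omega_0$ satisfies
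$$2\ell=-\langle V,\Delta\rangle-nD=-\langle W,X\rangle-nD+n(1-\bar r)\operatorname{tr}X.\tag{1}$$
On $\Theta$, the eigenvalues of $I+X$ lie in $(0,\Lambda]$, where $\Lambda=\varepsilon_0L$. Since $\phi(x)\ge x^2/(2\Lambda)$ on $(-1,\Lambda-1]$,
$$\|\Delta\|_F^2\le CLD.\tag{2}$$
Assumption 3 gives $\bar r\to1$ and $\kappa_n\ge\bar r^2$. Under Assumption 4, $\kappa_n$ is also bounded above.

We use the Gaussian chaos inequality [6, Example 2.12]. For fixed weights $w_k\ge0$ and a fixed symmetric $G$, with probability at least $1-2e^{-x}$,
$$\Big|\sum_kw_k(z_k^\top Gz_k-\operatorname{tr}G)\Big|\le2\|w\|_2\|G\|_F\sqrt x+2\|w\|_\infty\|G\|_{op}\,x.\tag{3}$$
Apply it to each entry of $V$ with $x=3\log p$, and use Assumption 3. This gives an event $\mathcal E_0$, of probability tending to one, on which
$$\|V\|_\infty\le2b_0,\qquad|\ell+nD/2|\le b_0\|\Delta\|_1,\qquad b_0=Cv\log p.\tag{4}$$

### A.1 Auxiliary lemmas

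A standard horseshoe variable $\xi$ has an even density $f(x)\asymp\log(1+x^{-2})$ [8, Theorem 1]. Hence, for $0<t\le1$,
$$\mathbb P(t|\xi|>1)\asymp t,\qquad\mathbb E\min(t|\xi|,1)\le Ct\log(e/t),\qquad\mathbb E\min(t^2\xi^2,1)\le Ct.\tag{5}$$
Call a coordinate *active* if it is a true edge or an unknown diagonal entry. There are at most $s_*$ of them. The other off-diagonal coordinates are *null*.

**Lemma 1.** *There is an absolute constant $c_0\in(0,1/4)$ with the following property. Suppose that, for some $u>0$,*
$$\psi(x)\le c_0\Big(\frac{|x|}{u\log p}+\frac{x^2}{u^2}\Big)\ \text{ for }|x|\le u,\qquad\psi(x)\le-1\ \text{ for }|x|>u.$$
*Then $\int\exp\{\sum_{i,j}\psi(\Delta_{ij})\}\,d\Pi\le e^{s_*+1}$. In particular, for $b>0$ and $a\ge Cb^2\log^2p$,*
$$\int\exp\{b\|\Delta\|_1-a\|\Delta\|_F^2\}\,d\Pi\le e^{s_*+1}.\tag{6}$$

*Proof.* Given $\tau$, the integral factorizes, and each active coordinate contributes at most $e$. For a null coordinate put $y=|\Delta_{ij}|/u=t|\xi|$, where $t=\tau/u$. Then
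$$e^{2\psi(\Delta_{ij})}-1\le4c_0\Big\{\frac{\min(y,1)}{\log p}+\min(y^2,1)\Big\}-\frac12\mathbf 1\{y>1\}.$$
For small $c_0$, the expectation of the right side is nonpositive when $t\ge1$. By (5), it is also nonpositive when $p^{-3}\le t\le1$, and it is at most $p^{-2}$ when $t<p^{-3}$. So the null coordinates together contribute at most $e$. For (6), take $\psi(x)=b|x|-ax^2$ and $u=2/\sqrt a$. ∎

**Lemma 2.** *Suppose that $\mathcal E_0$ holds, that $\Gamma\ge0$ is a function of $\Omega$, and that $\int_\Theta e^{\alpha_1(\ell+\Gamma)}d\Pi\le e^{Cs_*\log p}$. Then $\int\Gamma\,d\Pi_{n,\alpha}\le C's_*\log p/\alpha$ for all $\alpha\le\min(1,\alpha_1)$.*

*Proof.* The event $\tau\in[p^{-8},2p^{-8}]$ has prior probability at least $cp^{-8}$. Given such $\tau$, all null coordinates satisfy $|\Delta_{ij}|\le p^{-5}$ with probability at least $1/2$, by (5). Each active coordinate does so with probability at least $cp^{-13}$. The set $\{\|\Delta\|_\infty\le p^{-5}\}$ lies in $\Theta$, and $|\ell|\le1$ on it by (4). Hence $\int_\Theta e^{\alpha\ell}d\Pi\ge e^{-Cs_*\log p}$. Two applications of Jensen's inequality give
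$$\exp\Big(\alpha\int\Gamma\,d\Pi_{n,\alpha}\Big)\le\frac{\int_\Theta e^{\alpha(\ell+\Gamma)}d\Pi}{\int_\Theta e^{\alpha\ell}d\Pi}\le\frac{\big(\int_\Theta e^{\alpha_1(\ell+\Gamma)}d\Pi\big)^{\alpha/\alpha_1}}{\int_\Theta e^{\alpha\ell}d\Pi},$$
which proves the claim. ∎

Set $R=n^{\delta/8}$ and $\epsilon=R^{-2}$. Define the spectral Huber function
$$H(X)=\max_{\|T\|_{op}\le\epsilon}\Big\{\langle T,X\rangle-\frac12\|T\|_F^2\Big\}=\frac12\|X\|_F^2-\frac12\|X^+\|_F^2,$$
where $T$ is symmetric and $X^+$ is obtained by soft-thresholding the eigenvalues of $X$ at level $\epsilon$. The maximizer is $X-X^+$.

**Lemma 3.** *For $\Omega\in\Theta$ and every symmetric $U$,*
$$H(X-U)\le D+\epsilon\|X\|_F^2-\langle X,U\rangle+\Lambda\|U\|_F^2 .$$

*Proof.* For $0\le x\le\Lambda-1$,
$$(1+\epsilon)\phi'(x)\ge\min(x,\epsilon)+(x-\epsilon)_+/\Lambda,$$
while $\phi(x)\ge x^2/2$ for $x<0$. Integrating and summing over eigenvalues gives $(1+\epsilon)D\ge N$, where $N=H(X)+\|X^+\|_F^2/(2\Lambda)$. Since $N\le\|X\|_F^2$, it follows that $N\le D+\epsilon\|X\|_F^2$.

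By strong concavity, every admissible $T$ satisfies
$$\langle T,X\rangle-\tfrac12\|T\|_F^2\le H(X)-\tfrac12\|T-(X-X^+)\|_F^2 .$$
Subtracting $\langle T,U\rangle$ and maximizing over $T$ yields
$$H(X-U)\le H(X)-\langle X-X^+,U\rangle+\tfrac12\|U\|_F^2 .$$
To finish, use $\langle X^+,U\rangle\le\|X^+\|_F^2/(2\Lambda)+\Lambda\|U\|_F^2/2$. ∎

The next lemma supplies the missing exponential moment, with the exact constant. It splits the error into a part with a short description and a part of small operator norm. The randomized rounding follows the sparsification idea of Achlioptas and McSherry [1].

**Lemma 4.** *Let Assumptions 1–4 hold. For $\Omega\in\Theta$ and symmetric $A$, put $X'=X-\Omega_0^{1/2}A\Omega_0^{1/2}$. Suppose that one of the following holds:*

*(i) $A=0$, $L=n^{o(1)}$ and $M\le n^{1/2-\delta}$;*

*(ii) $|A_{ij}|\le|\Delta_{ij}|$ for all $i,j$, and $M\le n^{1/4-\delta}$.*

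*There are $\eta=n^{-c}$ and an event $\mathcal E_1$ of probability tending to one, neither depending on $(\Omega,A)$, such that for $0<\alpha\le2$,*
$$\mathbb E\big[\mathbf 1_{\mathcal E_1}e^{-\alpha\langle W,X'\rangle/2}\big]\le\exp\Big\{\frac{\alpha^2n\kappa_n}2H(X')+\eta n\|\Delta\|_F^2+\eta\sqrt n\,\|\Delta\|_1\Big\}.$$

*Proof.* In both cases $\|X'\|_F\le C\|\Delta\|_F$. Also $1+\|X'\|_{op}\le\Lambda'$, with $\Lambda'=CL$ in case (i) and $\Lambda'=CM$ in case (ii). Thus $M\Lambda'\le n^{1/2-\delta+o(1)}$. Write $W=W_1+W_2$, where $W_1$ collects the terms with $r_k\le R$.

*Step 1: large scales.* We have $\sum_{r_k>R}r_k^2\le KnR^{2-q}$. Apply (3) to the entries of $\Sigma_0^{1/2}W_2\Sigma_0^{1/2}$ and $\Omega_0^{1/2}W_2\Omega_0^{1/2}$. With probability tending to one, for all $(\Omega,A)$,
$$|\langle W_2,X'\rangle|\le C\sqrt n\,R^{1-q/2}\log p\;\|\Delta\|_1.\tag{7}$$

*Step 2: rounding.* Let $h=c\,\epsilon^2/(M\log p)$. Independently for $i\le j$, round $\Delta_{ij}/h$ to an adjacent integer $J_{ij}=J_{ji}$ without bias. The errors $hJ_{ij}-\Delta_{ij}$ are bounded by $h$ and have variance at most $h|\Delta_{ij}|$. Since $\|\Delta\|_{row}\le2M$, the matrix Bernstein inequality [19, Theorem 1.4] gives
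$$\mathbb P(\|hJ-\Delta\|_{op}>y)\le2p\exp\Big(-\frac{y^2/2}{2hM+hy/3}\Big).$$
For $y=\epsilon/(4\varepsilon_0)$ and $c$ small, this is less than $1/2$. Also $\mathbb E\|J\|_1=\|\Delta\|_1/h$. By Markov's inequality, some symmetric integer matrix $J$ satisfies
$$\|hJ-\Delta\|_{op}\le\epsilon/(4\varepsilon_0),\qquad\|J\|_1\le2\|\Delta\|_1/h.$$
Choose $J'$ for $A$ in the same way. These choices do not involve the data. Put
$$G=h\Sigma_0^{1/2}J\Sigma_0^{1/2}-h\Omega_0^{1/2}J'\Omega_0^{1/2}.$$
The convex set $\{U:\|U-G\|_{op}\le\epsilon/2\}$ contains $X'$. Let $X^\circ$ be its element of least Frobenius norm, which depends only on $(J,J')$. Set $T=X'-X^\circ$. Then $\|T\|_{op}\le\epsilon$ and $\langle T,X^\circ\rangle\ge0$. Consequently $\|X^\circ\|_{op}\le\Lambda'$, both $\|X^\circ\|_F$ and $\|T\|_F$ are at most $\|X'\|_F$, and
$$\tfrac12\|T\|_F^2\le\langle T,X'\rangle-\tfrac12\|T\|_F^2\le H(X').\tag{8}$$

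*Step 3: the rounded part.* At most $(4p^2)^j$ pairs $(J,J')$ have $\|J\|_1+\|J'\|_1=j$, and $X^\circ=0$ when $j=0$. Apply (3) with $x=5j\log p$ and take a union bound over all pairs. For the pair chosen above, $x\le CR^4M\log^2p\,\|\Delta\|_1$. With probability tending to one, for all $(\Omega,A)$,
$$\begin{aligned}|\langle W_1,X^\circ\rangle|&\le2v\|X'\|_F\sqrt x+2R\Lambda'x\le\frac nR\|X'\|_F^2+CR\Lambda'x\\&\le\frac{Cn}R\|\Delta\|_F^2+n^{1/2-3\delta/8+o(1)}\|\Delta\|_1.\end{aligned}\tag{9}$$
Let $\mathcal E_1$ be the intersection of the events in Steps 1 and 3.

*Step 4: the remainder.* For $r_k\le R$ we have $\|\alpha r_kT\|_{op}\le2/R$. Since $\phi(y)\le y^2/\{2(1-|y|)\}$ for $|y|<1$, Gaussian integration gives
$$\log\mathbb Ee^{-\alpha\langle W_1,T\rangle/2}=\frac12\sum_{r_k\le R}\operatorname{tr}\phi(\alpha r_kT)\le\frac{\alpha^2n\kappa_n}4\|T\|_F^2+\frac{Cn}R\|\Delta\|_F^2 .$$
Combining this with (7)–(9) proves the lemma. ∎

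We also need the trace term in (1). Put $Q=I$ if the diagonal is unknown. If it is known, then $\langle\Omega_0,X\rangle=\operatorname{tr}\Delta=0$, and we put $Q=I-\Omega_0$. In both cases
$$\operatorname{tr}X=\langle Q,X\rangle,\qquad\|Q\|_F^2\le2s_*,\qquad\|Q\|_{op}\le\varepsilon_0.\tag{10}$$

### A.2 Proof of Theorem 1

Put $\alpha_1=\gamma/\kappa_n\in[c,2]$ and $g=(1-\gamma)/4$. The matrix $T=(1-\bar r)Q/g$ has operator norm $O(n^{-1/2})\le\epsilon$. The definition of $H$ and (10) give
$$n(1-\bar r)\operatorname{tr}X\le gnH(X)+Cs_* .$$
By (1) and Lemma 4(i),
$$\log\mathbb E[\mathbf 1_{\mathcal E_1}e^{\alpha_1\ell}]\le\frac{\alpha_1n}2\{(\gamma+g)H(X)-D\}+\eta n\|\Delta\|_F^2+\eta\sqrt n\|\Delta\|_1+Cs_* .$$
Use Lemma 3 with $U=0$, together with (2) and $L(\epsilon+\eta)\to0$. Since $\gamma+g-1=-3g$, the right side is at most $-\alpha_1gnD+\eta\sqrt n\|\Delta\|_1+Cs_*$. With $\Gamma=gnD/2$, another use of (2) gives
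$$\log\mathbb E[\mathbf 1_{\mathcal E_1}e^{\alpha_1(\ell+\Gamma)}]\le\eta\sqrt n\|\Delta\|_1-\frac{cn}L\|\Delta\|_F^2+Cs_* .$$
Because $L\eta^2\log^2p\to0$, the bound (6) applies. By Fubini's theorem and Markov's inequality, $\int_\Theta e^{\alpha_1(\ell+\Gamma)}d\Pi\le pe^{Cs_*}$ with probability tending to one. Lemma 2 and (2) complete the proof. ∎

### A.3 Proof of Theorem 2

At the boundary the preceding argument leaves no curvature to spare. We recover some from the large entries of $\Delta$.

Assumption 4 gives $\max_kr_k\le(Kn)^{1/q}$. By (3), the event
$$\mathcal E_2=\big\{\|\Omega_0^{1/2}W\Omega_0^{1/2}\|_\infty\le C_1\sqrt{n\log p}\big\}$$
therefore has probability tending to one. Put $u=4C_1\sqrt{\log p/n}$ and $\vartheta=1/(2\Lambda\varepsilon_0^2)$. Let $B_{ij}=\Delta_{ij}\mathbf 1\{|\Delta_{ij}|>u\}$, and take $A=\vartheta B$ in Lemma 4(ii). Since $\langle X,\Omega_0^{1/2}A\Omega_0^{1/2}\rangle=\vartheta\|B\|_F^2$, Lemma 3 gives
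$$H(X')\le D+C\epsilon\|\Delta\|_F^2-\frac\vartheta2\|B\|_F^2 .$$
On $\mathcal E_2$, the inequality $\|B\|_1\le\|B\|_F^2/u$ gives
$$|\langle W,X-X'\rangle|\le\frac{\vartheta n}4\|B\|_F^2 .$$
Let $\zeta=c_2/\log p$, with $c_2$ a small constant. By (10),
$$n|(1-\bar r)\operatorname{tr}X|\le C\sqrt{ns_*}\,\|\Delta\|_F\le\zeta n\|\Delta\|_F^2+Cs_*\log p .$$

Take $\alpha_1=(1+n^{-\delta})/\kappa_n$ and $\Gamma=\zeta n\|\Delta\|_F^2$. Combine the last three bounds with (1) and Lemma 4. Since $H(X')\le C\|\Delta\|_F^2$ and $n^{-\delta}+\epsilon+\eta=o(\zeta)$,
$$\log\mathbb E[\mathbf 1_{\mathcal E_1\cap\mathcal E_2}e^{\alpha_1(\ell+\Gamma)}]\le\sum_{i,j}\psi(\Delta_{ij})+Cs_*\log p,$$
where
$$\psi(x)=\eta\sqrt n|x|+2\alpha_1\zeta nx^2-\frac{\alpha_1\vartheta n}8x^2\mathbf 1\{|x|>u\}.$$
Here $nu^2=16C_1^2\log p$ and $\eta\log^{3/2}p\to0$. So $\psi$ satisfies the hypothesis of Lemma 1 when $c_2$ is small. Fubini's theorem, Markov's inequality and Lemma 2 give the risk bound.

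Finally, (3) shows that, with probability tending to one, $\|Y_k\|^2=r_k\operatorname{tr}(\Sigma_0)\{1+O(\sqrt{\log p/p})\}$ uniformly in $k$. Hence
$$\hat\alpha\kappa_n=\bar r^2\{1+O(\sqrt{\log p/p})\}=1+o(n^{-\delta}).\qquad∎$$

### A.4 Proof of Theorem 3

Write $\gamma=\mu^4$ with $\mu>1$. Put
$$m=\alpha n\ge n^\delta,\qquad\beta=\sqrt{\alpha\kappa_n/\gamma}\ge1,\qquad t_0=\frac{\sqrt m}{p\log^2p}.$$
The main task is to prove, on an event that does not depend on $\alpha$,
$$\log\int_\Theta e^{\alpha\ell}d\Pi\ge\beta t_0p^2=\frac{\alpha vp}{\sqrt\gamma\,\log^2p}.\tag{11}$$
Note that $t_0\to0$ and $p\log p=o(t_0p^2)$.

*Step 1: pairs with a large score.* At least $p/2$ vertices are isolated in the true graph. Choose disjoint sets $I_1,I_2$ of such vertices, each of size $\lfloor p/4\rfloor$. For $i\in I_1$ and $j\in I_2$, let
$$\sigma_i^2=v^{-2}\sum_kr_k^2z_{ki}^2,\qquad g_{ij}=-(v\sigma_i)^{-1}\sum_kr_kz_{ki}z_{kj}.$$
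Call $(i,j)$ *selected* if $\sigma_i\ge1/\mu$ and $g_{ij}\ge x_0$, where $x_0>1$ is a constant chosen below.

The $\sigma_i^2$ are independent, with mean one and second moment at most three. The Paley–Zygmund inequality gives $\mathbb P(\sigma_i\ge1/\mu)\ge(1-\mu^{-2})^2/3$. Given $(z_{ki})_k$, the variables $g_{ij}$, $j\in I_2$, are independent standard normal. By Hoeffding's inequality and a union bound over $i$, with probability tending to one there are at least
$$cp^2e^{-x_0^2/2}/x_0\tag{12}$$
selected pairs, where $c$ does not depend on $x_0$. We work on the intersection of this event with $\mathcal E_0$.

*Step 2: an additive lower bound.* Use the coordinates $\theta_{ij}=\sqrt m\,\Delta_{ij}/\sqrt{\omega_{0,ii}\omega_{0,jj}}$. On $I_1\times I_2$ we have $X_{ij}=\theta_{ij}/\sqrt m$, and these coordinates affect no other entry of $X$. The set $\mathcal A=\{\|\Delta\|_{row}\le(\log p)^{-1/2}\}$ lies in $\Theta$. On it, $D\le(1+\iota)\|X\|_F^2/2$ for a deterministic $\iota\to0$. Hence $\alpha\ell\ge F$ on $\mathcal A$, where
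$$F=-\frac\alpha2\langle V,\Delta\rangle-\frac{1+\iota}2\sum_{I_1\times I_2}\theta_{ij}^2-C\sum_{\text{other coordinates}}\theta_{ij}^2 .$$
For a selected pair, the linear coefficient of $\theta_{ij}$ in $F$ is $\sqrt{\alpha\kappa_n}\,\sigma_ig_{ij}\ge\beta\mu x_0$.

*Step 3: a trial measure.* Fix $\tau$ with $t=\tau\sqrt m\in[t_0,2t_0]$, and let $\Pi_\tau$ be the conditional prior. Define a product measure $\rho$ as follows.

- An active coordinate follows $\Pi_\tau$ conditioned on $|\Delta_{ij}|\le p^{-5}$.
- An unselected null coordinate follows $\Pi_\tau$ conditioned on $|\theta_{ij}|\le1$.
- A selected coordinate follows that same law with probability $1-w$, where $w=te^{\mu x_0^2/2}$. With probability $w$ it follows $\Pi_\tau$ conditioned on $\theta_{ij}\in[\mu x_0,\mu x_0+1]$.

The quantity $\mathbb E_\rho[F-\log(d\rho/d\Pi_\tau)]$ is a sum over coordinates. The active ones contribute at least $-Cp\log p$ in total. By symmetry and (5), each unselected null coordinate contributes at least $-Ct$. The interval $[\mu x_0,\mu x_0+1]$ has prior probability at least $ct/x_0^2$. So each selected coordinate contributes at least
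$$w\Big\{\beta\mu^2x_0^2-\frac{1+\iota}2(\mu x_0+1)^2-\frac{\mu x_0^2}2-2\log x_0-C\Big\}-Ct .$$
For large $n$ these constants do not depend on $x_0$. Since $\mu^2>\mu$ and $\beta\ge1$, the braces exceed $\beta$ when $x_0$ is large. By (12), a sufficiently large fixed $x_0$ gives
$$\mathbb E_\rho\Big[F-\log\frac{d\rho}{d\Pi_\tau}\Big]\ge tp^2\Big(\frac{c\beta}{x_0}e^{(\mu-1)x_0^2/2}-C\Big)-Cp\log p\ge2\beta t_0p^2 .$$

*Step 4: restriction to $\mathcal A$.* Under $\rho$, the entries of a row of $\Delta$ are independent and bounded by $C/\sqrt m$. By (5), their absolute sum has mean at most $Cpt\log(e/t)/\sqrt m\le C/\log p$. Bernstein's inequality gives
$$\rho(\mathcal A^c)\le p\exp(-c\sqrt{m/\log p})\le p^{-10}.$$
On the support of $\rho$ we have $|F|+|\log(d\rho/d\Pi_\tau)|\le p^5$. Jensen's inequality under $\rho(\cdot\mid\mathcal A)$ therefore yields
$$\log\int_{\mathcal A}e^Fd\Pi_\tau\ge\log\rho(\mathcal A)+\mathbb E_\rho\Big[F-\log\frac{d\rho}{d\Pi_\tau}\,\Big|\,\mathcal A\Big]\ge2\beta t_0p^2-1 .$$
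The chosen range of $\tau$ has prior probability at least $p^{-2}$. This proves (11).

*Step 5: conclusion.* Apply (4) and (6) with $b=\alpha b_0$ and $a=C\alpha^2v^2\log^4p$. For every $y>0$,
$$\int_{\Theta\cap\{\|\Delta\|_F^2\le y\}}e^{\alpha\ell}d\Pi\le e^{ay+s_*+1}.$$
For $y=cp/(v\log^6p)$ with $c$ small, $ay$ is at most half the right side of (11). Since $s_*\le2p=o(t_0p^2)$, the first claim follows.

For the mean, Jensen's inequality, (1) and (4) give
$$\log\int_\Theta e^{\alpha\ell}d\Pi\le\int\alpha\ell\,d\Pi_{n,\alpha}\le-\frac\alpha2\langle V,\hat\Omega_\alpha-\Omega_0\rangle\le\alpha b_0\|\hat\Omega_\alpha-\Omega_0\|_1 .$$
Together with (11), this proves the second claim. ∎

### A.5 Proof of Theorem 4

(a) On $\mathcal E_0$, (2) and (4) give
$$\alpha(\ell+nD/4)\le\alpha b_0\|\Delta\|_1-c\alpha n\|\Delta\|_F^2 .$$
The condition for (6) holds when $\alpha\kappa_n\log^4p$ is a small constant. Apply Lemma 2 with $\Gamma=nD/4$, and then (2).

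(b) For $\alpha\kappa_n\ge2$, use Theorem 3. It applies because $s=o(n)$, and its radius tends to infinity.

Now let $\alpha\kappa_n\le2$, and let $\mathcal B$ be the ball in the statement. Let $\Phi$ multiply the $s$ active coordinates of $\Delta$ by $\log p$ and leave the others unchanged. For $\Omega\in\mathcal B$, the image $\Delta'$ satisfies
$$\|\Delta'\|_F\le\frac{\sqrt{s\kappa_n/n}}{\log p}\to0,\qquad\|\Delta'-\Delta\|_1\le\sqrt{2s}\,\|\Delta'\|_F .$$
Thus $\Phi(\mathcal B)\subset\Theta$. By (1) and (4), the map changes $\alpha\ell$ by at most
$$\alpha b_0\|\Delta'-\Delta\|_1+C\alpha n\|\Delta'\|_F^2\le Cs .$$
Each active entry of $\Omega$ changes by a factor in $[1/2,2]$. Since $f(x)\asymp\log(1+x^{-2})$, its prior density changes by a bounded factor, uniformly in $\tau$. The Jacobian of $\Phi$ is $(\log p)^s$. Therefore
$$1\ge\Pi_{n,\alpha}(\Phi(\mathcal B))\ge(c\log p)^s\,\Pi_{n,\alpha}(\mathcal B).\qquad∎$$
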